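# Reflow from the Independent Coupling Does Not Compute Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow trains a flow matching model repeatedly on the coupling produced by the previous model. With velocities restricted to gradients, it was proposed as a method for computing optimal transport. Known counterexamples start from specially constructed couplings and leave open the case used in practice: a standard Gaussian source and the independent coupling. We show that convergence fails in this case too.

Gradient-constrained reflow stays away from the optimal coupling for every data set in general position that consists of two well-separated groups. It also fails for some smooth densities, and when the first model is trained with minibatch optimal transport of any fixed batch size. Without the constraint, reflow fails for almost every data set of at least three points in dimension at least two, and for an open dense set of targets. In contrast, inserting optimal transport on batches of size two in every round gives convergence for every finite data set, at a polynomial rate independent of the dimension.

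## 1 Introduction

Quadratic optimal transport asks for the coupling $(X_0,X_1)$ of two distributions $\mu_0,\mu_1$ on $\mathbb R^d$ that minimizes $\mathbb E\|X_1-X_0\|^2$. By the Benamou–Brenier formula [4], the optimal motion follows straight lines and has a gradient velocity field.

Flow matching [2, 11, 13] turns any coupling into a velocity field by least-squares regression. Integrating this field gives a new coupling with the same marginals and no larger cost. Iterating this step is called reflow. Liu [12] added the constraint that the velocity be a gradient, and asked whether the cost then decreases to the optimum.

Hertrich, Chambolle and Delon [8] showed that this iteration has non-optimal fixed points. Their result does not say whether the algorithm ever reaches one. They ask what happens when it starts from the independent coupling, or from minibatch optimal transport [18, 22]. In their experiment with a Gaussian source and independent initialization, the iterates appear to approach the optimum.

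**Outline and Contributions.** Section 2 fixes the setting. The source is always the standard Gaussian, and we assume no regularity of the iterates.

- In Section 3.1 we answer the question negatively. For data forming two separated groups, the first flow splits the source along an interface that no later step can move. This interface has no corners, whereas the optimal one does (Theorem 3).
- In Section 3.2 we show that, without the gradient constraint, failure is generic and needs no cluster structure (Theorem 6).
- In Section 4 we show that re-pairing two samples at a time in every round gives convergence for all finite data sets, with an explicit rate (Theorem 8).

All proofs are in the appendices.

**Related Work.** The first flow matching map is known not to be optimal in general [10, 21]. For finite data, Pierret et al. [16] show that its cells can differ geometrically from the optimal ones. Pham et al. [15] give conditions under which the first coupling is straight, and examples where it is not. These results concern the first iterate. When it is straight they also describe unconstrained reflow, but straightness alone does not stop the constrained iteration.

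The closest work is by Chambolle and Hertrich [6], whose weak notion of rectification we use. They show that limit points of reflow with batch size $N$ are $N$-cyclically monotone, and obtain optimality under a gradient constraint and further support assumptions. Boïté, Delon and Nadjahi [5] study a single minibatch step as $N\to\infty$. Behind Section 4 lies a theorem of Saks and Yu [19] from mechanism design: a monotone map with finite range on a convex domain is cyclically monotone. Proposition 9 is a quantitative version of this fact.

## 2 Backgrounds

**Optimal Transport.** Throughout, $d\ge2$, $\mu_0=\mathcal N(0,\mathrm{Id})$, and $\mu_1$ lies in the space $\mathcal P_2$ of probability measures with finite second moment, equipped with the distance $W_2$. The optimal coupling $\gamma^*=(\mathrm{id},T^*)_\#\mu_0$ is unique and depends continuously on $\mu_1$ [23]. The *optimality gap* of a coupling $\gamma$ is
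$$\mathcal G(\gamma)=\int\|x-y\|^2\,d\gamma-W_2^2(\mu_0,\mu_1).$$
The couplings form a weakly compact set on which $\mathcal G$ is continuous. Hence $\mathcal G$ has a positive minimum on every nonempty closed set of couplings that omits $\gamma^*$.

A *data set* consists of distinct points $y_1,\dots,y_n$, and its target is $\mu_1=\frac1n\sum_i\delta_{y_i}$. In this case there are numbers $\psi_i$ such that $T^*=y_i$ on the Laguerre cell $L_i$, the set where the index $i$ maximizes $\langle x,y_i\rangle-\psi_i$. We write $e_{ij}=(y_i-y_j)/\|y_i-y_j\|$.

**Rectification.** For $(X_0,X_1)\sim\gamma$, let $\mu_t$ be the law of $X_t=(1-t)X_0+tX_1$. The flow matching velocity is $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$. The constrained velocity $v_t^p$ is its projection in $L^2(\mu_t)$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ [8, Prop. 8].

**Definition 1** ([6]). The set $\mathcal R(\gamma)$ consists of the laws of $(Z_0,Z_1)$, where $Z$ is any process with absolutely continuous paths such that $Z_t\sim\mu_t$ for all $t$ and $\dot Z_t=v_t(Z_t)$ for almost every $t$. Replacing $v$ by $v^p$ defines $\mathcal R_p(\gamma)$.

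Both sets are nonempty by the superposition principle [3, Thm. 8.2.1]. They reduce to the usual rectified coupling when the ODE is well posed. In both cases, Jensen's inequality gives
$$\mathbb E\|Z_1-Z_0\|^2\le\mathbb E\int_0^1\|\dot Z_t\|^2dt\le\mathbb E\|X_1-X_0\|^2.\tag{1}$$
We call $\gamma_{k+1}\in\mathcal R(\gamma_k)$ *reflow* and $\gamma_{k+1}\in\mathcal R_p(\gamma_k)$ *gradient reflow*. Either method *fails* for $\mu_1$ if there is $\varepsilon_0>0$ such that $\mathcal G(\gamma_k)\ge\varepsilon_0$ for all $k$ and all such sequences with $\gamma_0=\mu_0\otimes\mu_1$.

We often use the variables $s=t/(1-t)$ and $W_s=(1+s)Z_t$. The unconstrained ODE then reads
$$\dot W_s=m_s(W_s),\qquad m_s(w)=\mathbb E[X_1\mid X_0+sX_1=w],\tag{2}$$
with $W_0=Z_0$ and $W_s/s\to Z_1$ as $s\to\infty$.

For the independent coupling, $m_s(w)$ is the mean of the probability measure proportional to
$$\exp\big(s\langle w,y\rangle-s^2\|y\|^2/2\big)\,d\mu_1(y),\tag{3}$$
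and $Dm_s(w)$ is $s$ times its covariance. Thus $m_s$ is a locally Lipschitz gradient field. Consequently $\mathcal R(\mu_0\otimes\mu_1)=\mathcal R_p(\mu_0\otimes\mu_1)$, see [8, Cor. 9]. This set consists of the single coupling $\gamma_1=(\mathrm{id},T)_\#\mu_0$, where $T=\lim_{s\to\infty}\Phi_s/s$ almost everywhere and $\Phi_s$ is the flow of (2).

**Minibatch Optimal Transport.** Draw $N$ independent pairs from $\gamma$, re-pair them optimally, and select one of the new pairs uniformly. Its law is denoted by $\mathcal F_N(\gamma)$. It has the same marginals as $\gamma$, and $\mathcal F_1(\gamma)=\gamma$.

The operations $\mathcal R$ and $\mathcal F_N$ and the optimal coupling all commute with translations and positive scalings of the target. For $\mathcal R$ this is visible in (2); see also [8, Thm. 2].

## 3 Counterexamples

### 3.1 Clustered Data

**Definition 2.** A data set is *$r$-clustered* if it splits into two nonempty groups $K_+,K_-$ lying in closed balls of radius $r\|c_+-c_-\|/2$ around two distinct points $c_+,c_-$. It is in *general position* if the vectors $y_i-y_j$, $i<j$, are pairwise linearly independent.

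Almost every data set is in general position. Our main result is the following. Its proof is in Appendix A.

**Theorem 3.** For all $n\ge3$ and $N\ge1$ there is $r_0(n,N)>0$, independent of $d$, with the following property. Consider an $r_0$-clustered data set of $n$ points in general position, and let
$$\gamma_0=\mathcal F_N(\mu_0\otimes\mu_1),\qquad\gamma_1\in\mathcal R(\gamma_0),\qquad\gamma_{k+1}\in\mathcal R(\gamma_k)\cup\mathcal R_p(\gamma_k)\quad(k\ge1).$$

(i) Every $\gamma_k$, $k\ge1$, sends almost every source point to the same group as $\gamma_1$ does.

(ii) There is $\varepsilon_0>0$, depending only on the data and $N$, such that $\mathcal G(\gamma_k)\ge\varepsilon_0$ for all $k$.

One can take $r_0(n,1)=c/\log n$ with an absolute constant $c>0$. In particular, gradient reflow from the independent coupling fails for these data sets.

For $N\ge2$, the coupling $\gamma_1$ is the output of flow matching with minibatch optimal transport as in [18, 22].

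The following lemma controls all later iterates at once. It turns the disconnected supports used in [8] into a property that is preserved by the iteration, whatever happens inside each group.

**Lemma 4.** Let $A_\pm\subset\mathbb R^d$ be closed and let $K_\pm$ be disjoint and compact, with
$$(A_++sK_+)\cap(A_-+sK_-)=\emptyset\quad\text{for all }s>0.\tag{4}$$
Let $\gamma$ be concentrated on $\Omega=(A_+\times K_+)\cup(A_-\times K_-)$, with interpolations $\mu_t$. If $Z$ has continuous paths and $Z_t\sim\mu_t$ for all $t\in[0,1]$, then $(Z_0,Z_1)\in\Omega$ almost surely.

The work in Theorem 3 is to show that the first flow enters such a set $\Omega$, and that $\gamma^*$ is not concentrated on it. Both facts follow from an invariant cone argument of the kind used for normally hyperbolic manifolds [9].

The failure extends beyond finite data.

**Corollary 5.** In every dimension $d\ge2$, the following hold for gradient reflow from the independent coupling.

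(i) It fails for a dense set of targets in $\mathcal P_2$.

(ii) It fails for some targets with a density in $C_c^\infty(\mathbb R^d)$.

(iii) Let $\mu_1$ be as in Theorem 3 with $N=1$. There is $\varepsilon_1>0$ such that, for each $k$, all targets in some $W_2$-neighborhood of $\mu_1$ have $\mathcal G(\gamma_k)\ge\varepsilon_1$.

By (iii), no convergence rate holds uniformly over isotropic Gaussian mixtures with three fixed means of this kind.

### 3.2 Generic Data

Without the gradient constraint, no separation is needed.

**Theorem 6.** Let $d\ge2$.

(i) For every $n\ge3$, reflow fails for Lebesgue-almost every data set $(y_1,\dots,y_n)\in(\mathbb R^d)^n$.

(ii) Reflow fails for every target in an open dense subset of $\mathcal P_2$.

Here the first coupling need not be straight, and we cannot describe the later ones. We use a family of monotone quantities instead. For $a\in\mathbb R^d$, put
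$$J_a(\gamma)=\int\langle a,y\rangle\exp\big(\langle a,x\rangle-\|a\|^2/2\big)\,d\gamma(x,y).$$

**Lemma 7.** If $\gamma'\in\mathcal R(\gamma)$, then $J_a(\gamma')\ge J_a(\gamma)$ for every $a$.

This follows from the decrease of convex costs [13] combined with scale invariance [8]. It therefore suffices to find one $a$ with $J_a(\gamma_1)>J_a(\gamma^*)$. In Appendix B we find it by computing the flow far away from an edge of the convex hull of the data.

## 4 Rectification with Pairwise Swaps

By Theorem 3, using minibatch optimal transport once is not enough. Using it in every round is enough for finite data, even with batches of size two.

**Theorem 8.** Let $y_1,\dots,y_n$, $n\ge2$, lie in the closed unit ball, with pairwise distances at least $\delta$. Let $N\ge2$, let $\gamma_0$ be any coupling, and let
$$\gamma_{k+1}\in\mathcal R(\mathcal F_N(\gamma_k))\cup\mathcal R_p(\mathcal F_N(\gamma_k)).$$
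Then $\gamma_k\to\gamma^*$, and for all $k\ge1$,
$$\mathcal G(\gamma_k)\le13\left(\frac{n^{16}}{\delta k}\right)^{1/5}.$$

Some restriction on the target is necessary. For $\mu_1=\mu_0$ in the plane, rotation by $\pi/N$ is non-optimal, yet no batch of size $N$ improves it [6, Ex. 7].

The only property of rectification used in Theorem 8 is (1). The main step is an inequality that bounds the global gap by violations of monotonicity between pairs. For independent pairs $(X,Y),(X',Y')\sim\gamma$, define
$$\Delta(\gamma)=\mathbb E\max\{0,-\langle X-X',Y-Y'\rangle\}.$$

**Proposition 9.** For the data in Theorem 8, every coupling satisfies
$$\mathcal G(\gamma)\le10\,n^{8/3}\big(\Delta(\gamma)/\delta\big)^{1/6}.$$

Both results are proved in Appendix C.

## 5 Conclusions

The obstruction found in [8] does not depend on an adversarial initialization. From a Gaussian source and the independent coupling, gradient reflow creates it in the first step on an open set of data sets. Unconstrained reflow misses the optimum for almost all data sets. Pairwise swaps in every round restore convergence for all finite data.

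**Limitations and Open Questions.** All results concern exact velocity fields, and the gap $\varepsilon_0$ is not explicit. We do not know whether gradient reflow fails for almost every data set. We also do not know whether it converges for each fixed smooth, everywhere positive target density, since Corollary 5(iii) only excludes uniform rates. For $N\ge2$, Theorem 3 takes the first step without the gradient constraint. The exponents in Theorem 8 are not optimized.

## A Proofs from Section 3.1

**Proof of Lemma 4.** The sets
$$E_\pm=\{(t,(1-t)x+ty):0\le t<1,\ x\in A_\pm,\ y\in K_\pm\}$$
are closed in $[0,1)\times\mathbb R^d$, and by (4) they are disjoint over $t>0$. Almost surely, $(t,Z_t)\in E_+\cup E_-$ for all rational $t<1$, hence for all $t<1$. Since $(0,1)$ is connected, there is a random sign $\sigma$ with $(t,Z_t)\in E_\sigma$ for all $t\in(0,1)$. Closedness gives $Z_0\in A_\sigma$.

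For $0<t<1$, the measures $\mathbb P(\sigma=\pm,\,Z_t\in\cdot)$ and $\mathbb P(X_1\in K_\pm,\,X_t\in\cdot)$ agree, since both are the restriction of $\mu_t$ to the time-$t$ slice of $E_\pm$. Letting $t\to1$ shows that $Z_1\in K_\sigma$ almost surely. ∎

Next we describe the initial coupling.

**Lemma 10.** For $(X_0,X_1)\sim\mathcal F_N(\mu_0\otimes\mu_1)$, the functions $q_i(x)=\mathbb P(X_1=y_i\mid X_0=x)$ are smooth. They satisfy $q_i\ge n^{-N}$, $\|\nabla^2q_i\|\le C_N$ in operator norm, and
$$\nabla q_i=\sum_{j\ne i}c_{ij}e_{ij},\qquad0\le c_{ij}(x)=c_{ji}(x)\le\frac{C_N}{1+|\langle x,e_{ij}\rangle|},$$
where $C_N$ depends only on $N$.

*Proof.* For $N=1$ we have $q_i=1/n$, so let $N\ge2$. All targets in the batch equal $y_i$ with probability $n^{-N}$, which gives the lower bound.

Let the sources in the batch be $x,X^2,\dots,X^N$, and let $\bar X$ be the mean of $X^2,\dots,X^N$. It has the density $\phi_N$ of $\mathcal N(0,\mathrm{Id}/(N-1))$ and is independent of the points $\tilde X^k=X^k-\bar X$.

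Translating all sources does not change the optimal assignment. Hence $x$ receives the target $y_i$ that maximizes $\langle x-\bar X,y_i\rangle+H_i$ among those present in the batch. Here $H_i$ is the largest total inner product between the $\tilde X^k$ and the targets left after removing one copy of $y_i$. It follows that $q_i=\mathbb E[1_{\tilde L_i}*\phi_N]$ for random Laguerre cells $\tilde L_i$. This gives smoothness and the Hessian bound.

The inward normal of $\tilde L_i$ on its common facet with $\tilde L_j$ is $e_{ij}$. So the formula for $\nabla q_i$ holds with $c_{ij}(x)$ equal to the expected integral of $\phi_N(x-\cdot)$ over that facet.

When the facet exists, it lies in the hyperplane $\langle z,e_{ij}\rangle=B$, where $B=(H_j-H_i)/\|y_i-y_j\|$. Otherwise set $B=0$. Exchanging one copy of $y_i$ and $y_j$ in an optimal assignment shows that $|B|\le\max_k|\langle\tilde X^k,e_{ij}\rangle|$. If $f_N$ is the density of $\mathcal N(0,1/(N-1))$, then $c_{ij}(x)\le\mathbb E f_N(\langle x,e_{ij}\rangle-B)$. Therefore
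$$(1+|\langle x,e_{ij}\rangle|)\,c_{ij}(x)\le\sup_u\,(1+|u|)f_N(u)+\|f_N\|_\infty\,\mathbb E|B|\le C_N.\qquad∎$$

**Proof of Theorem 3.** After translating and scaling, $c_\pm=\pm e$ for a unit vector $e$. Condition (4) is invariant under this normalization. Write $r=r_0$, and let $I_\pm$ be the index sets of the groups. The constants in $O(\cdot)$ depend only on $n$ and $N$, and they are absolute when $N=1$.

*Step 1: the velocity field.* For $\gamma_0$, the field in (2) is $m_s(w)=\sum_ip_iy_i$, where
$$p_i\propto a_i\,q_i(w-sy_i),\qquad a_i=\exp(\theta_i),\qquad\theta_i=s\langle w,y_i\rangle-s^2\|y_i\|^2/2.$$
It is smooth and bounded. So it has a global flow $\Phi_s$, and $\gamma_1$ is induced by $T=\lim\Phi_s/s$. Define
$$\Lambda_\pm=\log\sum_{i\in I_\pm}a_iq_i(w-sy_i),\qquad\ell=\Lambda_+-\Lambda_-,\qquad p_\pm=\sum_{i\in I_\pm}p_i=\frac1{1+\exp(\mp\ell)}.$$
Let $\mathbb E_\pm$ denote averaging over $I_\pm$ with weights $p_i/p_\pm$. Put $m_\pm=\mathbb E_\pm y=\pm e+O(r)$ and $g_i=\nabla\log q_i(w-sy_i)=O(1)$. Differentiating in $w$ gives
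$$\begin{aligned}\nabla\ell&=s(m_+-m_-)+\mathbb E_+g-\mathbb E_-g,\\ Dm&=p_+p_-(m_+-m_-)\nabla\ell^{\mathsf T}+\sum_\pm p_\pm\operatorname{Cov}_\pm(y,\,sy+g).\end{aligned}$$

We claim that $\mathbb E_\pm g=\pm b_\pm e+O(r(1+s))$ with $0\le b_\pm=O(1)$. For $N=1$ this is trivial, since $g=0$. For $N\ge2$ it suffices by symmetry to treat the plus sign. We have
$$\mathbb E_+g=\frac{\sum_{i\in I_+}a_i\nabla q_i(w-sy_i)}{\sum_{i\in I_+}a_iq_i(w-sy_i)}.$$
The denominator is at least $n^{-N}\bar a$, where $\bar a=\max_{I_+}a_i$. Evaluating all gradients at $z=w-se$ instead causes an error $O(rs)$. Now insert the formula from Lemma 10.

A pair $i,j\in I_+$ contributes $(a_i-a_j)c_{ij}(z)e_{ij}$ to the numerator. Since $|\theta_i-\theta_j|\le2rs|\langle z,e_{ij}\rangle|+2r^2s^2$, we have
$$|a_i-a_j|\le\bar a\min\{1,|\theta_i-\theta_j|\}\le2\bar a\,rs\,(1+|\langle z,e_{ij}\rangle|).$$
So this contribution is $\bar a\,O(rs)$. A pair $i\in I_+$, $j\in I_-$ contributes $a_ic_{ij}(z)(e+O(r))$, with $c_{ij}\ge0$. This proves the claim.

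Put $\beta=2s+b_++b_-$ and $\alpha=2p_+p_-\beta\ge4sp_+p_-$. We obtain, for some $\epsilon=O(r)$,
$$\|\nabla\ell-\beta e\|\le\epsilon(1+s),\qquad\|Dm-\alpha\,ee^{\mathsf T}\|\le\epsilon(1+s).\tag{5}$$

*Step 2: the choice of group is irreversible.* Since $\partial_s\theta_i=\theta_i/s-s\|y_i\|^2/2$,
$$\partial_s\Lambda_\pm=\mathbb E_\pm\big[\theta/s-s\|y\|^2/2-\langle g,y\rangle\big].$$
Moreover, $\theta_i=\Lambda_\pm+\log(p_i/p_\pm)-\log q_i(w-sy_i)$ for $i\in I_\pm$. The entropy of the weights is at most $\log n$, so $\mathbb E_\pm\theta=\Lambda_\pm+O(\log n)$. Also $\|y_i\|^2=1+O(r)$ and $m=\tanh(\ell/2)\,e+O(r)$. Hence $h_s(x)=\ell(s,\Phi_s(x))$ satisfies
$$\partial_sh_s=\frac{h_s}s+2s\tanh(h_s/2)+O\Big(1+rs+\frac{\log n}s\Big).$$

Take $S=C\sqrt{\log n}\ge1$ with $C$ large, and take $r$ small. Then for $s\ge S$, the derivative $\partial_sh_s$ has the sign of $h_s$ whenever $|h_s|\ge1$. We further require $r\le1/4$ and
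$$\epsilon(1+S)^2\le1/10.\tag{6}$$
These conditions define $r_0$. For $N=1$ they hold with $r_0=c/\log n$.

After time $S$, each of the conditions $h_s>1$ and $h_s<-1$ persists once it holds. Define the closed sets
$$A_+=\{x:h_s(x)\ge-1\text{ for all }s\ge S\},\qquad A_-=\{x:h_s(x)\le1\text{ for all }s\ge S\}.$$
If $x\notin A_-$, then eventually $\langle m,e\rangle\ge\tanh(1/2)-r>0$ along its trajectory, so $T(x)\notin K_-$. The same holds with the signs exchanged. Thus $\gamma_1$ is concentrated on the set $\Omega$ of Lemma 4.

*Step 3: an invariant cone.* For $\xi\ne0$, let $\xi_s=D\Phi_s(x)\xi$ and let $\vartheta_s$ be its angle with $e$. By (5), for $0<\vartheta_s<\pi/2$,
$$\dot\vartheta_s\le-\alpha\sin\vartheta_s\cos\vartheta_s+\epsilon(1+s).$$
By (6), $\vartheta_0\le\pi/4$ implies $\vartheta_S\le\pi/3$.

Now let $S\le s_1\le s$ and $|h_s(x)|\le1$. By Step 2, $|h_u(x)|\le1$ for all $u\in[S,s]$. At such times $\alpha\ge3u/4$, while $\epsilon(1+u)\le u/20$ by (6). So the angle cannot cross $\pi/3$ upward. While it is at most $\pi/3$, we have $\|\xi_u\|\le2\langle\xi_u,e\rangle$, and (5) gives $\frac d{du}\langle\xi_u,e\rangle\ge\frac u2\langle\xi_u,e\rangle$. Together with the bound on $\nabla\ell$, this shows
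$$\begin{gathered}|h_s(x)|\le1\ \text{ and }\ \vartheta_{s_1}\le\pi/3\quad\Longrightarrow\\ \langle\nabla h_s(x),\xi\rangle\ge\langle\xi_s,e\rangle\ge\exp\Big(\frac{s^2-s_1^2}4\Big)\langle\xi_{s_1},e\rangle.\end{gathered}\tag{7}$$

Let $x\in A_+$, and let $\xi\ne0$ make an angle at most $\pi/4$ with $e$. Apply (7) with $s_1=S$ along the compact segment $[x,x+\xi]$. For large $s$, the function $\tau\mapsto h_s(x+\tau\xi)$ on $[0,1]$ has slope greater than $2$ whenever its value lies in $[-1,1]$. It starts at a value at least $-1$, so it ends above $1$. Hence $x+\xi\notin A_-$.

Taking $\xi$ to be a positive multiple of $y_i-y_j$, with $i\in I_+$ and $j\in I_-$, proves (4). By Lemma 4 and induction, $\gamma_k(\Omega)=1$ for all $k\ge1$. Taking $\xi$ parallel to $e$ shows that each line in direction $e$ meets $A_+\cap A_-$ at most once. So this set is null, and (i) follows.

*Step 4: $\gamma^*(\Omega)<1$.* Suppose that $\gamma^*(\Omega)=1$. The Lipschitz function
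$$f(x)=\max_{i\in I_+}\big(\langle x,y_i\rangle-\psi_i\big)-\max_{j\in I_-}\big(\langle x,y_j\rangle-\psi_j\big)$$
increases with slope at least $1$ in direction $e$. Thus $\Sigma=\{f=0\}$ is a Lipschitz graph over $e^\perp$. Almost every point of the open set $\{\pm f>0\}$ lies in the closed set $A_\pm$. Hence $\Sigma\subset A_+\cap A_-$, which means that $|h_s|\le1$ on $\Sigma$ for all $s\ge S$.

The graph $\Sigma$ is the union of those polyhedra $L_i\cap L_j$, $i\in I_+$, $j\in I_-$, that have dimension $d-1$. Indeed, their union is closed, and the remaining pieces are nowhere dense in $\Sigma$. By general position, their normals are pairwise non-parallel.

There are at least two such polyhedra. Otherwise $\Sigma=L_i\cap L_j$ is a hyperplane. For a third index $l$, the function $\langle x,y_l-y_i\rangle$ would then be bounded above on it, so $y_l-y_i$ would be parallel to $y_i-y_j$.

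Since $\Sigma$ is connected, two of these polyhedra share a point $x$. The vectors $\xi\ne0$ with $[x,x+\xi]\subset\Sigma$ therefore span $\mathbb R^d$. Fix such a vector.

Suppose that $\xi_{s_1}$ makes an angle less than $\pi/3$ with $e$ or $-e$ for some $s_1\ge S$. The same then holds at the base points $x+\tau\xi$ for $\tau$ in some interval $[0,\tau_0]$. Applying (7) to $\xi$ or $-\xi$ gives $|h_s(x+\tau_0\xi)-h_s(x)|\to\infty$, which is impossible.

Hence $\|\xi_s\|\le2\|\xi_s^\perp\|$ for all $s\ge S$, where $\xi_s^\perp$ is the component orthogonal to $e$. By (5), $\frac d{ds}\|\xi_s^\perp\|\le\frac s{10}\|\xi_s^\perp\|$. So $\|\xi_s\|\exp(-s^2/20)$ is bounded. By linearity, $\|D\Phi_s(x)e\|\exp(-s^2/20)$ is bounded too. This contradicts (7) for the vector $e$.

The couplings concentrated on $\Omega$ thus form a closed set that omits $\gamma^*$. Let $\varepsilon_0>0$ be the minimum of $\mathcal G$ on it. Since also $\mathcal G(\gamma_0)\ge\mathcal G(\gamma_1)$, this proves (ii). ∎

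**Lemma 11.** The coupling $\gamma_1\in\mathcal R(\mu_0\otimes\mu_1)$ depends weakly continuously on $\mu_1\in\mathcal P_2$.

*Proof.* Let $\mu_1^j\to\mu_1$ in $W_2$. The weight in (3) is jointly continuous and at most $\exp(\|w\|^2/2)$. Hence $m^j\to m$ locally uniformly on $[0,\infty)\times\mathbb R^d$. By (1), the corresponding processes $Z^j$ are tight in $C([0,1];\mathbb R^d)$. Every limit starts from $\mu_0$ and satisfies the integral form of (2). Since $m$ is locally Lipschitz in $w$, this determines its law. ∎

**Proof of Corollary 5.** (i) It suffices to approximate a target supported in a ball of radius $R$. Take data sets of $n$ points in this ball, in general position, that converge to it as $n\to\infty$. Add one point at distance $CR\log n$ from the center, preserving general position. For a large absolute constant $C$, Theorem 3 applies. The added point changes the target by $O(R\log n/\sqrt n)$ in $W_2$.

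(ii) Take $y_1=0$, $y_2=(1,\dots,1)$ and $y_3=y_2+\tau(2,1,\dots,1)$. Choose $\tau>0$ so small that Theorem 3 applies to the groups $\{y_1\}$ and $\{y_2,y_3\}$. Convolve this target with a product of smooth probability densities supported in $[-\sigma,\sigma]$. For small $\sigma$, the result is supported on three boxes that are strictly ordered in every coordinate. Let $K_-$ be the first box and $K_+$ the union of the other two.

The measure (3) is now a mixture of three product measures whose means are ordered coordinatewise. So the off-diagonal entries of its covariance, and hence of $Dm_s$, are nonnegative. By Kamke's comparison theorem [20, Ch. 3], the flow of such a field preserves the coordinatewise order. So does the limit map $T_\sigma$, wherever it is defined.

Let $A_\pm$ be the closure of $T_\sigma^{-1}(K_\pm)$. No point of $A_-$ strictly exceeds a point of $A_+$ in every coordinate. This gives (4) and shows that $A_+\cap A_-$ is null. By Lemma 4, gradient reflow fails unless $T_\sigma$ and the optimal map $T^*_\sigma$ select the same group almost everywhere.

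As $\sigma\to0$, the corresponding couplings converge, by Lemma 11 and the stability of optimal transport. The limits are induced by maps, so $T_\sigma\to T$ and $T_\sigma^*\to T^*$ in probability. By Step 4 above, $T$ and $T^*$ select different groups with positive probability. The same therefore holds for small $\sigma$.

(iii) Take $\varepsilon_1=\varepsilon_0/2$, with $\varepsilon_0$ from Step 4. Suppose that the claim fails for some $k\ge1$ along targets $\mu_1^j\to\mu_1$. By (1), the processes generating the first $k$ iterates are tight. Along a subsequence, these iterates converge to couplings $\gamma_1,\dots,\gamma_k$.

By Lemma 11, $\gamma_1(\Omega)=1$. Each $\gamma_{l+1}$ is the endpoint law of a continuous process whose marginals are the interpolations of $\gamma_l$. Lemma 4 gives $\gamma_k(\Omega)=1$, so $\mathcal G(\gamma_k)\ge\varepsilon_0$. The gaps converge along the subsequence, which is a contradiction. ∎

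## B Proofs from Section 3.2

**Proof of Lemma 7.** Let $Z$ generate $\gamma'$, and let $\lambda>0$. Integrating the derivative of $W_s/(s+\lambda)$ gives
$$Z_0-\lambda Z_1=\int_0^\infty\big(W_s-(s+\lambda)m_s(W_s)\big)\,\frac{\lambda\,ds}{(s+\lambda)^2}.$$
The weight is a probability density. Since $W_s\sim X_0+sX_1$, the bracket has the law of $\mathbb E[X_0-\lambda X_1\mid X_0+sX_1]$. For a convex Lipschitz $f\in C^1$, two applications of Jensen's inequality yield
$$\mathbb Ef(Z_0-\lambda Z_1)\le\mathbb Ef(X_0-\lambda X_1).$$
Equality holds at $\lambda=0$, so $\mathbb E\langle\nabla f(Z_0),Z_1\rangle\ge\mathbb E\langle\nabla f(X_0),X_1\rangle$. Choose $\nabla f(x)=a\min\{\exp\langle a,x\rangle,M\}$ and let $M\to\infty$, using dominated convergence. ∎

**Lemma 12.** Let $y_1=e$ and $y_2=-e$ with $\|e\|=1$. Let $\omega\perp e$ satisfy $h_l:=-\langle\omega,y_l\rangle>0$ for all $l\ge3$, and assume that
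$$\kappa:=\int_0^\infty\frac{\sum_{l\ge3}\langle e,y_l\rangle\exp(-\lambda h_l)}{2+\sum_{l\ge3}\exp(-\lambda h_l)}\,d\lambda\ne0.$$
Then $J_a(\gamma_1)>J_a(\gamma^*)$ for some $a$.

*Proof.* Let $R\to\infty$, and consider starting points
$$x=R\omega+\zeta+ue,\qquad\zeta\perp e,\quad\|\zeta\|\le\log R,\quad|u|\le\log R.\tag{8}$$
All estimates are uniform in $\zeta$ and $u$, with constants depending on the data and $\omega$. Put $w_s=\Phi_s(x)$ and $u_s=\langle w_s,e\rangle$.

The velocity is the average of the $y_i$ with weights proportional to $\exp(\theta_i)$, where $\theta_i=s\langle w_s,y_i\rangle-s^2\|y_i\|^2/2$. Since the velocity is bounded,
$$\theta_{1,2}=\pm su_s-s^2/2=O(s\log R+s^2),\qquad\theta_l=-sRh_l+O(s\log R+s^2)\quad(l\ge3).$$
Hence, for some $c>0$,
$$\dot w_s=\tanh(su_s)\,e+O(\exp(-csR))\qquad(0\le s\le\sqrt R).\tag{9}$$

*Small times.* Let $s_0=R^{-1/2}$. At $s=\lambda/R$ with $\lambda$ fixed, the difference $\dot u_s-\tanh(su_s)$ converges to the integrand of $\kappa$. By (9), it is $O(\exp(-c\lambda))$. Also $\int_0^{s_0}|\tanh(su_s)|\,ds=O((|u|+s_0)/R)$. Dominated convergence gives
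$$u_{s_0}=u+\kappa/R+O(|u|/R)+o(1/R).$$
Since $\|Dm_s\|=O(s)$, we have $\partial u_{s_0}/\partial u=1+O(1/R)$. So for each $\zeta$, the increasing function $u\mapsto u_{s_0}$ has a unique zero
$$u^\circ(\zeta)=-(\kappa+o(1))/R,$$
and $|u_{s_0}|\ge|u-u^\circ|/2$.

*The endpoint.* We show that $u-u^\circ\ge2R^{-3}$ implies $T(x)=e$. In this case $u_{s_0}\ge R^{-3}$. On $[s_0,\sqrt R]$, the error in (9) is $O(\exp(-c\sqrt R))$. Thus $u_s$ increases there, with $\dot u_s\ge\frac12\tanh(su_s)$. For $s\ge1$ this is at least $\frac13\min\{u_s,1\}$, so $u_s\ge1$ from time $1+9\log R$ onward. From then on, $\tanh(su_s)\ge1-2\exp(-2s)$. By (9), the vector
$$z_s=w_s-R\omega-se$$
is therefore $O(\log R)$ at $s=\sqrt R$.

For $s\ge\sqrt R$ and $j\ne1$, we have
$$\theta_j-\theta_1=s\langle R\omega+z_s,y_j-y_1\rangle-\tfrac12s^2\|y_j-y_1\|^2\le-c's^2$$
as long as $\|z_s\|\le R^{1/4}$, because $\langle\omega,y_j-y_1\rangle\le0$. During this time $\|\dot z_s\|=O(\exp(-c's^2))$, so the bound on $z_s$ is never violated. Hence $T(x)=e$. In the same way, $u-u^\circ\le-2R^{-3}$ implies $T(x)=-e$.

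*Comparison.* Take $a=R\omega+be$ with $b\in\{-1,1\}$. For $X\sim\mu_0$, we have $J_a(\gamma_1)=\mathbb E\langle a,T(X+a)\rangle$. Decompose $X+a$ as in (8), so that $u\sim\mathcal N(b,1)$ is independent of $\zeta$.

Outside an event of probability $O(R^{-3})$, the bounds in (8) hold and $|u-u^\circ|\ge2R^{-3}$. The exceptional event contributes $O(R^{-2})$ to $J_a$. With $\Psi$ the standard normal distribution function, we get
$$J_a(\gamma_1)=b\big(2\Psi(b+\kappa/R)-1\big)+o(1/R).$$
For large $R$, the region (8) meets only the Laguerre cells $L_1$ and $L_2$. There $T^*(x)=\operatorname{sign}(u+u^*)\,e$, where $u^*=(\psi_2-\psi_1)/2$ does not depend on $R$. Therefore
$$J_a(\gamma_1)-J_a(\gamma^*)=2b\big(\Psi(b+\kappa/R)-\Psi(b+u^*)\big)+o(1/R).$$
Choose $b=-\operatorname{sign}u^*$ if $u^*\ne0$, and $b=\operatorname{sign}\kappa$ otherwise. In both cases the difference is positive for large $R$. ∎

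**Proof of Theorem 6.** By Hölder's inequality, the integrand of $J_a$ is uniformly integrable over couplings whose targets have bounded second moments. So $J_a$ is weakly continuous on such families.

Let $\mathcal O$ be the set of targets with $J_a(\gamma_1)>J_a(\gamma^*)$ for some $a$. For these targets, Lemma 7 keeps all $\gamma_k$, $k\ge1$, in the closed set $\{J_a\ge J_a(\gamma_1)\}$. This set omits $\gamma^*$, so reflow fails. By Lemma 11, $\mathcal O$ is open. It remains to show that $\mathcal O$ contains almost every data set with $n\ge3$, since this also makes it dense.

Almost every data set has no three collinear points. Its convex hull then has an edge containing exactly two data points, say $y_1$ and $y_2$. Normalize them to $\pm e$. The vectors $\omega\in e^\perp$ with all $h_l>0$ form a nonempty open subset of $e^\perp$. So we may take $\omega$ to be the projection onto $e^\perp$ of some $v\in\mathbb Q^d$.

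Fix the pair of indices and the vector $v$. Moving $y_3$ parallel to $e$ leaves $\omega$ and all $h_l$ unchanged, and it changes $\kappa$ strictly monotonically. By Fubini's theorem, the data sets with all $h_l>0$ and $\kappa=0$ form a null set. There are countably many choices of the pair and of $v$, so Lemma 12 applies to almost every data set. ∎

## C Proofs from Section 4

**Proof of Proposition 9.** Let $(X,Y)\sim\gamma$. Projecting $X$ onto the span of the data changes neither $\mathcal G$ nor $\Delta$. We may thus assume $1\le d\le n$.

*Step 1: a monotone map that agrees with most of $\gamma$.* By continuity, there are thresholds $b_{ij}=-b_{ji}$ such that
$$\mathbb P\big(Y=y_i,\ \langle X,e_{ij}\rangle\le b_{ij}\big)=\mathbb P\big(Y=y_j,\ \langle X,e_{ij}\rangle\ge b_{ij}\big)=:\eta_{ij}.$$
The density of $\langle X,e_{ij}\rangle$ is at most $1$. So the integral of $|\langle X,e_{ij}\rangle-b_{ij}|$ over either event is at least $\eta_{ij}^2/2$. Restricting $(X,Y)$ to the first event and its independent copy to the second, and summing over ordered pairs, gives
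$$\Delta(\gamma)\ge\delta\sum_{i\ne j}\eta_{ij}^3.$$

The open sets $P_i=\{x:\langle x,e_{ij}\rangle>b_{ij}\text{ for all }j\ne i\}$ are disjoint. Let $E_i=\{Y=y_i,\ X\in P_i\}$ and $E=\bigcup_iE_i$. By Hölder's inequality,
$$\eta:=\mathbb P(E^c)\le\sum_{i\ne j}\eta_{ij}\le n^{4/3}\big(\Delta(\gamma)/\delta\big)^{1/3}.\tag{10}$$

The map equal to $y_i$ on $P_i$ is monotone. By the Debrunner–Flor theorem [7], a monotone map with values in a compact convex set extends to a monotone map on all of $\mathbb R^d$ with values in that set. Let $V$ be such an extension with $\|V\|\le1$. It is continuous almost everywhere [1], hence measurable.

*Step 2: the curl of $V$ is small.* Let $V^\epsilon$ be the convolution of $V$ with a smooth probability density supported in the ball of radius $\epsilon$. It is smooth and monotone, with $\|V^\epsilon\|\le1$. Put $Q=DV^\epsilon-(DV^\epsilon)^{\mathsf T}$.

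Fix $k\ne l$ and freeze all coordinates except $x_k,x_l$. Then $F=(V_k^\epsilon,V_l^\epsilon)$ is a monotone map from $\mathbb R^2$ to the unit disc, and
$$\det DF=\det(\operatorname{sym}DF)+Q_{kl}^2/4\ge Q_{kl}^2/4.$$
The fibers of a continuous monotone map on $\mathbb R^2$ are convex, so $F$ is injective on $\{\det DF>0\}$. The area formula gives $\int Q_{kl}^2\,dx_k\,dx_l\le4\pi$. The planar Gaussian density is at most $1/(2\pi)$, so $\int Q_{kl}^2\,d\mu_0\le2$.

The matrix $Q$ vanishes at every point whose closed $\epsilon$-ball lies in some $P_i$. The remaining points have $\mu_0$-measure at most $\eta+o(1)$ as $\epsilon\to0$. By Cauchy–Schwarz,
$$\int\|Q\|_{\mathrm{HS}}\,d\mu_0\le d\sqrt{2\eta}+o(1).$$

*Step 3: $V$ is close to a gradient.* We use the Gaussian rotation of Maurey and Pisier [17]. For $Z\sim\mu_0$, set $x_\theta=x\cos\theta+Z\sin\theta$ and
$$\varphi(x)=-\mathbb E\int_0^{\pi/2}\langle V^\epsilon(x_\theta),\dot x_\theta\rangle\,d\theta,$$
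where the dot denotes $\partial_\theta$. Then $|\varphi(x)|\le\|x\|+\sqrt d$. Differentiate in $x$ and use $\int_0^{\pi/2}\partial_\theta(\cos\theta\,V^\epsilon(x_\theta))\,d\theta=-V^\epsilon(x)$. This gives
$$\nabla\varphi(x)-V^\epsilon(x)=\mathbb E\int_0^{\pi/2}\cos\theta\;Q(x_\theta)\dot x_\theta\,d\theta.$$
When $x\sim\mu_0$ is independent of $Z$, the vectors $x_\theta$ and $\dot x_\theta$ are independent standard Gaussians. Since $V^\epsilon\to V$ in $L^1(\mu_0)$, we obtain
$$\int\|V-\nabla\varphi\|\,d\mu_0\le d\sqrt{2\eta}+o(1).\tag{11}$$

*Step 4: comparison with the optimum.* Construct $X^*$ so that it has law $\mu_0(\cdot\mid L_i)$ conditionally on each of the events $E_i$ and $\{Y=y_i\}\setminus E_i$. Conditionally on $E_i$, couple it optimally to $X$. Then $(X^*,Y)\sim\gamma^*$ and $X^*\sim\mu_0$, so
$$\tfrac12\mathcal G(\gamma)=\mathbb E\big[\langle Y,X^*-X\rangle-\varphi(X^*)+\varphi(X)\big].$$
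The integrand is at most $2\|X\|+2\|X^*\|+2\sqrt d$. Hence $E^c$ contributes at most $6\sqrt{d\eta}$.

Put $X^\tau=(1-\tau)X+\tau X^*$. On $E$ we have $Y=V(X)$, and monotonicity gives $\langle Y,X^*-X\rangle\le\langle V(X^\tau),X^*-X\rangle$. Therefore
$$\tfrac12\mathcal G(\gamma)\le6\sqrt{d\eta}+\sum_i\int_0^1\mathbb E\big[1_{E_i}\,\|V-\nabla\varphi\|(X^\tau)\,\|X^*-X\|\big]\,d\tau.\tag{12}$$

Fix $i$ with $\mathbb P(E_i)>0$. The measures $\mathbb P(E_i,\,X\in\cdot)$ and $\mathbb P(E_i,\,X^*\in\cdot)$ have densities $\rho_0,\rho_1\le\phi$, where $\phi$ is the density of $\mu_0$.

We use McCann's results on optimal interpolation between densities [14]. For $0<\tau<1$, the point $X^\tau$ determines $(X,X^*)$ on $E_i$, and it has a density $\rho_\tau$ there. The Monge–Ampère equation and the log-concavity of the determinant give $\rho_\tau(X^\tau)\le\rho_0(X)^{1-\tau}\rho_1(X^*)^\tau$ almost surely on $E_i$. Writing $L=\|X^*-X\|$, we obtain
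$$L\,\rho_\tau(X^\tau)\le\phi(X^\tau)\,L\exp\big(-\tau(1-\tau)L^2/2\big)\le\frac{0.61\,\phi(X^\tau)}{\sqrt{\tau(1-\tau)}}.$$
Since $\int_0^1(\tau(1-\tau))^{-1/2}d\tau=\pi$, each summand in (12) is at most $2\int\|V-\nabla\varphi\|\,d\mu_0$. Insert (11) and let $\epsilon\to0$. Using $d\le n$ and $n\ge2$, we find
$$\mathcal G(\gamma)\le\big(12\sqrt d+4\sqrt2\,nd\big)\sqrt\eta\le10\,n^2\sqrt\eta.$$
Together with (10), this proves the claim. ∎

**Proof of Theorem 8.** Split a batch into $\lfloor N/2\rfloor$ disjoint pairs, and swap the targets within a pair whenever this lowers the cost. Each pair saves $2\Delta(\gamma_k)$ in expectation, and optimal re-pairing saves at least as much in total. By (1) and Proposition 9, the numbers $G_k=\mathcal G(\gamma_k)$ satisfy
$$G_{k+1}\le G_k-\frac{2\lfloor N/2\rfloor}N\,\Delta(\gamma_k)\le G_k-aG_k^6,\qquad a=\frac{2\delta}{3\cdot10^6\,n^{16}}.$$
Whenever $G_{k+1}>0$, convexity of $u\mapsto u^{-5}$ gives $G_{k+1}^{-5}\ge G_k^{-5}+5a$. Hence
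$$G_k\le(5ak)^{-1/5}\le13\left(\frac{n^{16}}{\delta k}\right)^{1/5}.$$
Convergence to $\gamma^*$ follows from compactness and the uniqueness of the optimal coupling. ∎
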